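# Playing Observable Perfect Equilibrium in Zero-Sum Games with One Informed Player

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable perfect equilibrium (OPE) tells an agent how to answer an opponent's visible mistake. It selects a separate Nash equilibrium for each observation, but an agent can follow only one strategy. We ask what share of the gains promised by these equilibria a single unexploitable strategy can guarantee. We study finite two-player zero-sum games with public actions in which only the opponent has private information, one of $k$ equally likely types. With one round the worst-case share is exactly $1/k$. With $T$ rounds and at most $B$ replies per turn, the share $1/(k(1+D+\dots+D^{T-1}))$ is always attainable, where $D=(B-1)(k+1)+1$. This is optimal within a factor of $8/3$ when $B\ge k\ge2$.

We then find the OPE response in closed form for multi-round no-limit clairvoyance poker with sufficiently many losing cards. With stack $n$, integer bets, and as many rounds as the stack allows, an agent that recomputes OPE after every bet pays more than a third of its stack in expectation to a suitably played winning hand. In the same game, normal-form proper equilibrium is unexploitable but has share $O(n^{-1/2})$. The optimal share is asymptotic to $2/\ln n$, and we give an explicit strategy achieving this rate.

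## 1 Introduction

An agent that follows a Nash equilibrium of a two-player zero-sum game is guaranteed the value of the game, but equilibria differ in how much more they win when the opponent errs. Ganzfried [1] proposed *observable perfect equilibrium* to choose among them. The opponent is forced to make the observed moves with a small probability, and this probability is sent to zero. In a one-round poker example, he showed that the resulting equilibrium maximizes the worst-case gain from the observed mistake. For longer games he suggested recomputing OPE after each observation. Every strategy computed in this way is an equilibrium strategy, but the agent uses only one decision from each. Is the resulting behavior still unexploitable? If not, how much of the promised gain can an unexploitable agent collect?

We answer these questions for zero-sum games with public actions in which only the opponent has private information, drawn uniformly from $k$ types. Section 2 determines the worst-case share exactly for one round. For any number of rounds it determines the share within a factor of $8/3$, provided that the agent may have at least $k$ replies per turn. The bounds do not depend on how many actions the opponent has. Section 3 turns to the poker game of [1], played with repeated integer bets and enough losing cards that the bettor cannot always win the pot. There, recomputing OPE can be worse than always folding, and the best unexploitable strategy loses only a factor logarithmic in the stack.

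The closest earlier work is on subgame solving. Moravčík et al. [3] maximize a worst-case margin over the opponent's private states. Brown and Sandholm [4] add the opponent's earlier losses, or *gifts*, to this margin, and observe that a gift must be divided among the subgames that use it. Our gain is the corresponding quantity for exact equilibria. Šustr et al. [5] show that an algorithm can be exploitable even though each of its decisions agrees with some equilibrium. Our poker example shows that this happens for OPE, in a game where every response is uniquely determined. Kubíček et al. [6] use equilibrium refinements to improve subgame solving. Among the standard refinements, normal-form proper equilibrium [7] ranks mistakes by their cost, and it is computable in polynomial time in zero-sum game trees [8, 9]. To our knowledge, earlier work does not determine how well one equilibrium can compete, at all observations at once, with the best equilibrium for each.

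All our games are finite and have perfect recall. We identify a strategy with its realization plan in the sequence form [10], so strategy sets are polytopes and payoffs are bilinear. The opponent is player 1 and maximizes the payoff $u$. The agent is player 2 and minimizes it. The value is $v^*$. A strategy of player 2 is *safe* if it holds player 1 to $v^*$, that is, if it is a Nash equilibrium strategy. Any online procedure for playing the game, randomized or not, induces a single strategy. Upper bounds for safe strategies therefore apply to all unexploitable agents.

A totally mixed profile of the normal form is *$\epsilon$-proper* if, whenever one pure strategy does strictly worse than another, it has at most $\epsilon$ times the other's probability. A *normal-form proper equilibrium* is a limit of such profiles as $\epsilon\to0$. One always exists [7].

## 2 Attainable Share

We extend the one-step games of [1] to zero-sum *$T$-round games*:

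- Player 1 is privately dealt a type $\tau\in\{1,\dots,k\}$ uniformly at random.
- The players take public actions in turn, starting with player 1. Each moves at most $T$ times.
- The available actions depend only on the public history. Player 1 may have any finite number of them, and player 2 has at most $B$, called *replies*.
- At a terminal history $e$, type $\tau$ receives $u_\tau(e)$. We write $u(e)\in\mathbb R^k$ for the vector of these payoffs.

We write $p\preceq h$ if the history $p$ is a prefix of $h$. An *observation* is a public history at which player 2 moves. A *plan* is a pure strategy for one type. It is *consistent* with $h$ if it takes all of player 1's actions in $h$. For a strategy $y$ of player 1, let $y(h)$ be the sum over types of the probability of using a plan consistent with $h$.

**Definition 1** ([1]). Let $G^h_\epsilon$ be the game $G$ with the added constraint $y(h)\ge\epsilon$. An *OPE for $h$* is a limit of Nash equilibria of $G^h_\epsilon$ along a sequence $\epsilon\to0^+$.

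The *loss* of a plan against a strategy $\sigma$ of player 2 is the best payoff available to its type minus the payoff of the plan. The *gain* $g_\sigma(h)$ is the least loss of any plan consistent with $h$, over all types. Put
$$\gamma(h)=\max\{g_\sigma(h):\sigma\text{ is safe}\}.$$
The maximin interpretation that [1] gives for its example holds throughout this class, by a standard perturbation argument for linear programs (compare [11]).

**Proposition 1.** *The OPE strategies of player 2 for $h$ are exactly the safe strategies with $g_\sigma(h)=\gamma(h)$.*

*Proof.* Let $F(\sigma)=\max_y u(y,\sigma)$. For $\epsilon\le1$, the cheapest way to meet the constraint is for one type to put probability $\epsilon$ on a consistent plan of least loss. So the equilibrium strategies of player 2 in $G^h_\epsilon$ are the minimizers of $F(\sigma)-\epsilon g_\sigma(h)/k$.

Divide the strategy set into finitely many polytopes on which both $F$ and $g_\sigma(h)$ are affine. These have finitely many vertices. For all small $\epsilon$, the optimal vertices are therefore those that minimize $F$ and, subject to this, maximize $g_\sigma(h)$. Taking convex combinations within each polytope gives the same description of all minimizers. This set is closed and independent of $\epsilon$, and player 1's equilibrium strategies have a convergent subsequence. ∎

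Thus $\gamma(h)$ is the gain that OPE promises at $h$.

**Definition 2.** The *share* of a safe strategy $\sigma$ is the largest $\rho\le1$ such that $g_\sigma(h)\ge\rho\,\gamma(h)$ at every observation $h$. The *attainable share* $\rho(G)$ is the largest share of a safe strategy.

In particular, $\rho(G)=1$ exactly when one strategy is an OPE strategy for every observation.

For $w\ge0$, a strategy $\sigma$ is safe and has $g_\sigma(h)\ge w$ if and only if $u(y,\sigma)+w\,y(h)/k\le v^*$ for all $y$. Dualizing over $y$, as in [1], turns this into linear constraints on $\sigma$, $w$, and the dual variables. With rational payoffs, each $\gamma(h)$, and then a strategy with share $\rho(G)$, can therefore be computed in time polynomial in the size of the game.

Averaging one OPE strategy per observation gives a share of one over the number of observations. Our first theorem removes the dependence on player 1's actions. Put
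$$D=(B-1)(k+1)+1,\qquad N_t=1+D+\dots+D^{t-1}.$$

**Theorem 1.** *Every $T$-round game satisfies $\rho(G)\ge 1/(kN_T)$. In particular, every one-round game satisfies $\rho(G)\ge1/k$.*

The first ingredient is a classical application of Helly's theorem [12]. That theorem says that finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.

**Lemma 1.** *Let $\phi_1,\dots,\phi_m$ be nonnegative concave functions that attain their maxima on a convex set $S$ of dimension at most $d$. Then some $s\in S$ satisfies $\phi_i(s)\ge\max_S\phi_i/(d+1)$ for all $i$.*

*Proof.* Each inequality defines a convex set. Any $d+1$ or fewer of these sets contain the average of the corresponding maximizers. Apply Helly's theorem. ∎

The second ingredient describes a strategy by the payoffs that it allows each type, an idea familiar from games of incomplete information [13] and from re-solving [14]. A *state* is a pair $s=(\pi,z)\in\mathbb R_+\times\mathbb R^k$. A *budget* on a subtree assigns a state $s_p$ to each history and a *reserve* $w_h\ge0$ to each observation, subject to three conditions:

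- $s_{pa}=s_p$ for every action $a$ of player 1 at $p$;
- $s_h=(0,w_h\mathbf 1)+\sum_b s_{hb}$ at every observation $h$, where $b$ ranges over the replies;
- $z_e\ge\pi_e u(e)$ at every terminal history $e$.

A budget on the whole tree is *safe* if its root state is $(1,z)$ with $\sum_\tau z_\tau=kv^*$.

A strategy $\sigma$ also determines states $s^\sigma_p=(\pi^\sigma_p,z^\sigma_p)$. Here $\pi_p^\sigma$ is the probability that $\sigma$ makes all the replies in $p$, and $z^\sigma_p$ is $\pi_p^\sigma$ times the vector of the types' best continuation payoffs. At player 1's turns $z^\sigma_p=\max_a z^\sigma_{pa}$ coordinatewise, and at observations $s^\sigma_h=\sum_b s^\sigma_{hb}$. Summing over player 1's moves on the way to $h$ gives
$$g_\sigma(h)=\min_\tau\sum_{pa\preceq h}(z^\sigma_p-z^\sigma_{pa})_\tau. \tag{1}$$

**Lemma 2.** *The numbers $\pi_p$ of a safe budget form a safe strategy $\sigma$ with $g_\sigma(h)\ge w_h$ for all $h$. Conversely, for each $h$ some safe budget has $w_h=\gamma(h)$.*

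*Proof.* The numbers $\pi_p$ form a realization plan $\sigma$. Sum the budget conditions over the histories consistent with a plan of type $\tau$. This shows that the plan earns at most the root allowance $z_\tau$, minus the reserves at all observations consistent with it. The root allowances sum to $kv^*$, so $\sigma$ is safe and the best payoff of type $\tau$ is exactly $z_\tau$. Hence $g_\sigma(h)\ge w_h$.

For the converse, let $\sigma$ be an OPE strategy for $h$. Start from its root state and work downward, maintaining $\pi_p=\pi^\sigma_p$ and $z_p\ge z_p^\sigma$. At each observation $p$, give every reply $b$ the state $s^\sigma_{pb}$, and add the whole excess $z_p-z^\sigma_p$ to one reply. Choose the reply leading to $h$ if there is one. The excess arriving at $h$ is the vector sum in (1), so we may reserve $\gamma(h)$ there before passing on the rest. ∎

*Proof of Theorem 1.* Let $K_p$ be the convex cone of initial states of budgets on the subtree at $p$. The budgets with a given initial state form a polytope. For $s\in K_p$ and an observation $h'\succeq p$, let $\Phi_{h'}(p,s)$ be the largest reserve at $h'$ among them. This is a nonnegative concave function of $s$.

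Let $h$ be an observation from which player 2 moves at most $t$ times, including the move at $h$. We claim that for each $s\in K_h$, one budget starting from $s$ has
$$w_{h'}\ge\Phi_{h'}(h,s)/N_t\quad\text{for all observations }h'\succeq h.$$
For $t=1$, maximize $w_h$. For $t>1$, consider the set of divisions
$$S=\Big\{(s_b)_b: s_b\in K_{hb},\ \sum_b s_b=s\Big\}.$$
Its dimension is at most $(B-1)(k+1)=D-1$. A reserve at $h$ can be passed down to terminal histories without changing any other reserve. So $S$ is nonempty, and for $h'\succeq hba$ we have $\Phi_{h'}(h,s)=\max_S\Phi_{h'}(hba,s_b)$.

By Lemma 1, one division attains $1/D$ of all these maxima. Applying the induction hypothesis at each observation $hba$ gives a budget that attains the fraction $1/(DN_{t-1})$ at every $h'\succ h$. Mix it with a budget that maximizes $w_h$, giving the latter weight $1/N_t$. Since $N_t=1+DN_{t-1}$, the mixture proves the claim.

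The root states of safe budgets form a convex set of dimension at most $k-1$. By Lemmas 1 and 2, one such state $s$ satisfies $\Phi_{h'}(a,s)\ge\gamma(h')/k$ for every first action $a$ and every observation $h'\succeq a$. Apply the claim at each first observation, and then apply Lemma 2. ∎

In the last step, $k$ can be replaced by one plus the dimension of the set of root states. Hence a one-round game has $\rho(G)=1$ whenever each type's equilibrium payoff is unique. This explains why no conflict appears in the example of [1]. In general the loss cannot be avoided.

**Theorem 2.** *Let $B\ge k\ge2$. Some one-round game has $\rho(G)=1/k$. For $T\ge2$, the infimum over $T$-round games satisfies*
$$\frac1{kN_T}\le\inf_G\rho(G)\le\frac1{k^2(B-1)D^{T-2}}\le\frac83\cdot\frac1{kN_T}.$$

*Proof.* For one round, give player 1 the actions $0,1,\dots,k$. After action $0$, player 2 names a type. That type receives $1$ and the others receive $0$. Action $i\ge1$ has a single reply, and pays $0$ to type $i$ and $-1$ to the others. Every strategy is safe, and its gain at action $i$ is its probability of naming $i$. So $\gamma(i)=1$ for $i\ge1$, and $\rho(G)=1/k$.

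Now let $T\ge2$. The first inequality is Theorem 1. The last follows from $N_T\le D^T/(D-1)$ and $D\ge4$, since
$$\frac{N_T}{k(B-1)D^{T-2}}\le\frac{k+1}{k}\Big(\frac D{D-1}\Big)^2\le\frac83.$$
For the middle inequality we build a game in which a fixed resource must be divided again in each round.

*Construction.* Fix $\delta\in(0,1)$ and a large number $R$. A *form* is a linear function $f(\pi,z)=\nu\pi+\mu\cdot z$ with every $\mu_\tau>0$. We identify each action of player 1 with the observation that it produces. There are three kinds: *open* observations, *closed* observations, and *blunders*. Each open or closed observation $h$ carries a form $f_h$. Each open one also carries a *target* state $s$ with $\pi(s)>0$ and $f_h(s)>0$.

At a closed observation, player 2 has $k$ replies, which end the game. Their payoff vectors are the vertices of a large simplex in the hyperplane $\{u:f_h(1,u)=0\}$. We choose these simplices last.

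In round 1 there is a closed observation with form $\sum_\tau z_\tau-\pi$. There are also $k$ open observations. The $i$th has form $(1-\delta)z_i+\frac\delta k\sum_\tau z_\tau$ and target $(1,\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector.

At an open observation with form $f=\nu\pi+\mu\cdot z$ and target $s$, player 2 has the replies $1,\dots,B$. Put $M=2f(s)/\pi(s)$. What follows depends on the round of this observation.

- *In rounds up to $T-2$,* reply $B$ is followed by one open observation, with form $f$ and target $s$. Each reply $b<B$ is followed by $k+1$ open observations, with forms $f_0,\dots,f_k$ and targets $s_0,\dots,s_k$. To define them, let $\psi_0=M\pi$ and $\psi_i=\mu_iz_i+(\nu-M)\pi/k$ for $1\le i\le k$. These functions are linearly independent and sum to $f$. Set
$$f_i=(1-\delta)\psi_i+\frac{\delta f}{k+1},\qquad \psi_j(s_i)=f(s)\big((1-\delta)1_{j=i}+\delta1_{j=0}\big).$$
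The $f_i$ are forms and sum to $f$. Also $f(s_i)=f(s)$ and $0<\pi(s_i)\le\pi(s)/2$. Every $f_j(s_i)$ is positive, and $f_i(s_i)\ge(1-\delta)^2f(s)$.
- *In round $T-1$,* reply $B$ is followed by one closed observation, with form $f$. Each reply $b<B$ is followed by a closed observation with form $f-M\pi$, and by $k$ blunders. Blunder $i$ has a single reply, and pays $-R/\mu_i$ to type $i$ and $-R^2$ to the others.

Every open observation thus has $f(s)\ge(1-\delta)^{2T}$. We use two facts about an open or closed observation $h$.

(A) Every strategy $\sigma$ has $f_h(s^\sigma_{hb})\ge0$ for each reply $b$, and hence $f_h(s^\sigma_h)\ge0$. At a closed observation these values are zero. At an open one, use backward induction. Forms increase in $z$, we have $z^\sigma_{hb}\ge z^\sigma_{hba}$, and $f_h$ is the sum of the forms following $b$, possibly plus $M\pi$.

(B) Any given state with $\pi>0$ and $f_h\ge0$ lies in $K_h$ once the simplices are large enough. Indeed, pass the state along the replies $B$ to a closed observation with the same form, giving the zero state to all other replies. There $z/\pi$ dominates a point of the hyperplane, and a large simplex contains that point.

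We apply (B) to only finitely many states, so one choice of simplices suffices. Fact (A) at the closed observation of round 1 gives $kv^*\ge1$. By (B), each $(1,\mathbf e_i)$ is the root state of a budget. So $kv^*=1$ and these budgets are safe. Below, $O(1)$ denotes a bound independent of $R$, the simplices, and the strategy.

*The promised gains.* Each open observation receives its target state in some safe budget. To move from target $s$ to target $s_i$ after reply $b$, give $s_i$ to $b$, give $s-s_i$ to $B$, and give zero to the other replies. This is feasible by (B). To continue through reply $B$, give it all of $s$.

Now take an open observation in round $T-1$, with form $f$ and target $s$. Let $h'$ be blunder $i$ after a reply $b<B$. Define $s'=(\pi',z')$ by
$$\pi'=f(s)/M,\qquad \mu_jz'_j=-R\pi'\quad(j\ne i),\qquad f(s')=f(s).$$
Then $\mu_iz'_i=(k-1)R\pi'+O(1)$. Give $s'$ to $b$ and $s-s'$ to $B$. Both states have positive $\pi$, and the forms of the two closed observations vanish on them, so (B) applies. For large $R$, the state $s'$ is also feasible at every blunder, and it leaves the reserve $z_i'+R\pi'/\mu_i$ at $h'$. By Lemma 2,
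$$\gamma(h')\ge\frac{kRf(s)}{M\mu_i}-O(1).$$

*The gains of one strategy.* Let $\sigma$ be safe. The forms of the $k$ open observations of round 1 sum to $1$ at its root state. At an open observation $h$ before round $T-1$, the next $D$ observations satisfy
$$\sum_{b,a}f_{hba}(s^\sigma_{hb})=f_h(s^\sigma_h).$$
Choosing a smallest term each time gives a path whose open observation $pa$ in round $t$ satisfies
$$0\le f_{pa}(s^\sigma_{pa})\le f_{pa}(s^\sigma_p)\le 1/(kD^{t-1}).$$
In particular, each nonnegative vector $z^\sigma_p-z^\sigma_{pa}$ on this path is $O(1)$.

Let $h$ be the path's observation in round $T-1$, with form $f$ and target $s$. By (A), some reply $b<B$ satisfies
$$M\pi^\sigma_{hb}\le f(s^\sigma_{hb})\le\eta,\qquad\text{where }\eta=\frac1{k(B-1)D^{T-2}}.$$
Since $\mu\cdot z^\sigma_{hb}\le1+|\nu|$, some coordinate $i$ of $z^\sigma_{hb}$ is at most $O(1)$. For blunder $i$ after $b$, formula (1) then gives
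$$g_\sigma(h')\le\frac{R\eta}{M\mu_i}+O(1).$$
As $R\to\infty$, we obtain $\rho(G)\le\eta/(k(1-\delta)^{2T})+o(1)$. Finally, let $\delta\to0$. ∎

## 3 No-limit poker

The games of Theorem 2 are artificial, but the conflict also arises in poker. We use the multi-round version of the no-limit clairvoyance game [2].

Player 1 holds one of $k$ equally likely cards. One card wins at showdown and the others lose. The pot starts at $1$. In each round, player 1 either checks, which leads to showdown, or makes a positive bet, which player 2 calls or folds to. A call starts the next round. The permitted sequences of bets, called *lines*, form an arbitrary finite set that is closed under taking prefixes. The observations are the nonempty lines, and a plan consists of betting along a line and then checking. Payoffs exclude the antes, which only shifts them by a constant. The game of [1] is the case of $k=2$ and one round.

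For a line $h=(x_1,\dots,x_t)$, a subscript $s$ denotes the value of a quantity at the prefix of length $s$. Define
$$P_t=1+2\sum_{s\le t}x_s,\qquad r_t=\frac{P_t}{P_t-x_t},\qquad m(h)=m_t=\prod_{s\le t}r_s,$$
$$V=\max_h m(h),\qquad \lambda(h)=\frac{V}{\max_{h'\succeq h}m(h')}.$$
Here $P_t$ is the pot after $t$ calls. The factor $\lambda\ge1$ measures how far the bets so far fall short of optimal sizing, and it is nondecreasing along a line. **Throughout this section we assume $k>V$.**

A strategy of player 2 is a nonnegative function $\beta$ on lines that is nonincreasing along each line and has $\beta_0=1$. The number $\beta(h)$ is the probability of calling every bet in $h$. On the line $h$, the winning card earns $W_t$ and a losing card earns $-\ell_t$, where
$$W_t=1+\sum_{s\le t}x_s\beta_s,\qquad \ell_t=P_t\beta_t-W_t.$$
These satisfy $W_t+\ell_t=r_t(W_{t-1}+\ell_t)$. Dividing by $m_t$ and summing gives
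$$\frac{W_t}{m_t}=1+\sum_{s=1}^t\ell_s\Big(\frac1{m_{s-1}}-\frac1{m_s}\Big). \tag{2}$$

The *minimum defense frequency* against the bet $x_t$ is $P_{t-1}/(P_{t-1}+x_t)$; see [15]. Always calling with this frequency gives the strategy $\underline\beta_t=m_t/P_t$. Put $\overline\beta=\lambda\underline\beta$. Writing $\theta=\beta/\underline\beta$, we have
$$W_t=1+\sum_{s=1}^t(m_s-m_{s-1})\theta_s,\qquad \ell_t=m_{t-1}\theta_t-W_{t-1}=\ell_{t-1}+m_{t-1}(\theta_t-\theta_{t-1}). \tag{3}$$

The value in the next proposition is the familiar one for multi-street clairvoyance games [2]. We also need the set of all safe strategies.

**Proposition 2.**

*(a) The value is $V/k$. A strategy is safe if and only if $\ell\ge0$ and $W\le V$ on all lines. In that case $W\ge m$ and $\beta\ge\underline\beta$, and the loss of a plan is $V-W$ with the winning card and $\ell$ with a losing card.*

*(b) If a strategy has $\theta$ nondecreasing along lines and $\theta\le\lambda$, then it is safe, $\ell$ is nondecreasing, $V-W\ge\ell$, and $g_\beta=\ell$.*

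*Proof.* (a) Let $d\ge0$ be the best payoff of a losing card. On a line with $m=V$, equation (2) gives $W\ge V-d(V-1)$. So player 1 can earn at least $(V+d(k-V))/k$. The strategy $\underline\beta$ has $\ell=0$ and $W=m$, so it concedes exactly $V/k$. Since $k>V$, a strategy is safe exactly when $d=0$ and $\max W=V$. Then (2) gives $W\ge m$, and so $\beta=(W+\ell)/P\ge\underline\beta$.

(b) By (3), $\ell$ is nonnegative and nondecreasing. Also $W+\ell=\theta m\le\lambda m\le V$. The conclusions follow from (a). ∎

**Theorem 3.** *Every OPE strategy for $h=(x_1,\dots,x_t)$ calls the last bet with conditional probability*
$$\min\Big\{1,\ \lambda(h)\,\frac{P_{t-1}}{P_{t-1}+x_t}\Big\}.$$

*Proof.* Let $\beta$ be safe and let $w=g_\beta(h)$. Extend $h$ to a line maximizing $m$, so that this line has $m=V/\lambda_t$. For $s>t$ on this line we have $\ell_s\ge w$, and hence $W_s+w\ge r_s(W_{s-1}+w)$. At the end of the line, $W+w\le V$. Therefore $W_t+w\le\lambda_tm_t=P_t\overline\beta_t$. Together with $w\le\ell_t$, this gives
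$$g_\beta(h)\le P_t\min\{\beta_t,\overline\beta_t\}-W_t. \tag{4}$$

As a function of $\beta_t\in[0,\beta_{t-1}]$, the right side has slope $P_t-x_t>0$ below $\overline\beta_t$ and slope $-x_t<0$ above it. Its unique maximizer is $\min\{\beta_{t-1},\overline\beta_t\}$, where it equals
$$\Psi(\beta)=(P_t-x_t)\min\{\beta_{t-1},\overline\beta_t\}-W_{t-1}.$$
This bound is attained. Reset $\beta_t$ to the maximizer, use the minimum defense frequency after $h$, and change nothing else. By (3), every $h'\succeq h$ then has $\ell(h')=\Psi(\beta)\ge0$ and $W(h')+\ell(h')\le\lambda_tm(h')\le V$. So the new strategy is safe and has gain $\Psi(\beta)$.

By Proposition 1, an OPE strategy therefore maximizes $\Psi$ over safe strategies and has $\beta_t=\min\{\beta_{t-1},\overline\beta_t\}$. There are two cases.

If $\overline\beta_t\le\underline\beta_{t-1}$, the minimum is $\overline\beta_t$ for every safe strategy. Maximizing $\Psi$ then means minimizing $W_{t-1}$, which forces $\beta_s=\underline\beta_s$ for $s<t$. The calling probability is $\overline\beta_t/\underline\beta_{t-1}$, as claimed.

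If $\overline\beta_t>\underline\beta_{t-1}$, suppose that $\beta_{t-1}>\overline\beta_t$. Then $t\ge2$. Moving $\beta$ slightly toward $\underline\beta$ preserves safety, leaves the minimum unchanged, and strictly lowers $W_{t-1}$. This contradicts optimality. So $\beta_t=\beta_{t-1}>0$, and the calling probability is $1$. ∎

With one round and integer bets up to $n$, the formula says to call a bet of $x$ with probability $\frac{2n+1}{(n+1)(2x+1)}$. For $n=2$ and $x=1$ this is the value $5/9$ found in [1].

With more rounds, the factor $\lambda$ persists after a mistake. Each new OPE plans to call more often at the current bet, while assuming that it called as little as possible before. An agent that recomputes OPE therefore raises its calling frequency for the same mistake again and again.

Two rounds are enough to make this unsafe. Let $k=3$ and allow at most two integer bets with total at most $12$. Then $V=25/9$, attained by the line $(2,10)$. Along the line $(1,11)$ we have $\lambda=28/27$, so the agent calls with probabilities $14/27$ and $2/9$. The winning card earns $677/243>V$.

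For the remainder of the section we study the game $C_n$, whose lines are all sequences of positive integers with total at most $n$. A bet that takes the total from $i$ to $j$ has $r=(2j+1)/(i+j+1)$. If $j-i\ge2$, splitting off its last chip as a separate bet increases $m$, because $(2j-1)(i+j+1)-2j(i+j)=j-i-1>0$. So the best extension of any line uses unit bets up to the total $n$. Put $c_j=\prod_{i=1}^j\frac{2i-1}{2i}$. Then
$$V=(2n+1)c_n=\prod_{i=1}^n\frac{2i+1}{2i},\qquad \overline\beta(h)=c_j\ \text{ for every line }h\text{ with total }j.$$
Since $\frac{i+1}i\le(\frac{2i+1}{2i})^2\le\frac{2i+1}{2i-1}$, we have $\sqrt{n+1}\le V\le\sqrt{2n+1}$.

**Corollary 1.** *In $C_n$ with $n\ge4$, the winning card can earn more than $1+n/3$ against the agent that recomputes OPE after every bet. For $k=\lfloor V\rfloor+1$, player 1 can earn $\Omega(\sqrt n)$ per deal against this agent, but only $1$ against an agent that always folds.*

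*Proof.* Bet $2$ and then $1$ in every round until the total is $n$. Along this line $\lambda=(\frac32\cdot\frac54)/\frac53=\frac98$. By Theorem 3, the agent calls with probabilities $\frac38,\frac{15}{16},\frac{63}{64}$, and then always. The winning card earns
$$1+\frac34+\frac{45}{128}+(n-3)\frac{2835}{8192}>1+\frac n3.$$
By checking the losing cards, player 1 earns more than $(1+n/3)/k$ per deal. For the stated $k$ we have $k\le\sqrt{2n+1}+1$. ∎

We next ask what a safe agent can do. For $2\le a\le j\le n$, let $h_{a,j}$ be the line with total $j$ in which the bet that brings the total to $a$ has size $2$ and all other bets have size $1$. The promised gain from this single mistake keeps growing as play continues.

**Lemma 3.** *The line $h=h_{a,j}$ has $1-1/\lambda=(2a-1)^{-2}$, and*
$$\gamma(h)\ge(\lambda-1)\,m(h)\Big(1-\frac1{a^2}-\frac1j\Big).$$

*Proof.* The first claim follows from $\lambda=\frac{2a-1}{2a-2}\cdot\frac{2a+1}{2a}\big/\frac{2a+1}{2a-1}$.

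The function $\beta=\max\{\underline\beta,\min\{c_j,\overline\beta\}\}$ is a strategy and satisfies the conditions of Proposition 2(b). Hence
$$\gamma(h)\ge\ell(h)=(\lambda-1)m(h)-\sum_s x_s(c_j-\underline\beta_s)^+.$$
A prefix with total $i$ contributes to the sum only if $i\ge a$ and $c_i<\lambda c_j$. Its contribution per chip is at most
$$c_j(1-1/\lambda)=\frac{(\lambda-1)m(h)}{2j+1}.$$
From $(\frac{2l}{2l-1})^2\ge\frac{2l+1}{2l-1}$ we get $(c_i/c_j)^2\ge\frac{2j+1}{2i+1}$. So a contributing prefix has
$$j-i<(2j+1)\frac{1-\lambda^{-2}}2\le\frac{2j+1}{a^2}.$$
The contributing bets therefore contain at most $(2j+1)/a^2+2$ chips, which gives the bound. ∎

An obvious repair is to recompute while holding past decisions fixed, in the spirit of nested subgame solving [4]. By the proof of Theorem 3, maximizing each gain in turn gives $\beta_t=\min\{\beta_{t-1},\overline\beta_t\}$, which in $C_n$ is the strategy $\overline\beta$. This is also what properness selects, and its share is small.

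**Proposition 3.** *In every normal-form proper equilibrium of $C_n$, player 2 uses $\overline\beta$. For $n\ge4$, its share is at most $9/(4\sqrt{n+1})$.*

*Proof.* Proposition 2(b) applies to $\overline\beta$. Under this strategy, (3) shows that $\ell$ is unchanged by unit bets. Also $V-W=\ell$ on lines with total $n$. The gain at $h_{2,n}$ is thus $1/8$, while Lemma 3 gives $\gamma(h_{2,n})\ge V/18$ for $n\ge4$. This proves the bound on the share.

Let $\beta$ be player 2's strategy in a proper equilibrium. It is safe. For a plan $p$, write $L(p)$ and $\overline L(p)$ for its losses against $\beta$ and $\overline\beta$. We claim that if $L(p)>\overline L(p)$, then some plan $p'$ has
$$L(p')<\overline L(p')\le\overline L(p).$$
For any line, consider the winning card's loss on the line and a losing card's losses on its nonempty prefixes. By (2), a fixed positive combination of these losses has the same value for all safe strategies. If $p$ belongs to the winning card, apply this to the line of $p$. Otherwise, apply it to the extension of that line by unit bets to the total $n$. In both cases $p$ occurs in the combination, and no plan in it has larger $\overline L$. Since $L(p)>\overline L(p)$, another plan in it has $L<\overline L$. This proves the claim.

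Suppose that $\beta\ne\overline\beta$. Then $L\ne\overline L$, and by the claim some plan has $L<\overline L$. Along the defining sequence of $\epsilon$-proper profiles, let $y_\epsilon(p)>0$ be the probability that the card of $p$ uses $p$.

If $L(p')<L(p)$, every pure strategy that uses $p$ does strictly worse against $\beta$ than one that uses $p'$ and best responds with the other cards. The same holds near $\beta$, so $y_\epsilon(p)=O(\epsilon)\,y_\epsilon(p')$. By the claim, each negative term of
$$\sum_p y_\epsilon(p)\big(\overline L(p)-L(p)\big)$$
is thus negligible compared with some positive term. So $\overline\beta$ does strictly better than $\beta$ against $y_\epsilon$ for small $\epsilon$. This is a contradiction, since every pure strategy with positive probability in the limit is a best response to $y_\epsilon$ for small $\epsilon$. ∎

The proper strategy uses the whole factor $\lambda$ as soon as the mistake occurs. By (3), an increase in $\theta$ is worth more later, when $m$ is larger. This suggests releasing the increase gradually, with the logarithmic schedule used in online trading and online knapsack problems [16, 17]. Define
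$$\tilde\theta_t=1+(\lambda_t-1)\frac{1+\ln m_{t-1}}{1+\ln V},\qquad \beta_t=\min_{1\le s\le t}\tilde\theta_s\underline\beta_s. \tag{5}$$
This strategy can be computed during play from $n$ and the observed bets.

**Theorem 4.** *In $C_n$, the strategy (5) is safe and has share at least $1/(1+\ln V)$. Moreover, as $n\to\infty$,*
$$\tfrac12\ln n-O(\ln\ln n)\ \le\ \frac1{\rho(C_n)}\ \le\ 1+\tfrac12\ln(2n+1).$$

*Proof.* Put $\rho=1/(1+\ln V)$. Along a line, $\tilde\theta$ is nondecreasing and lies between $1$ and $\lambda$. In particular $\beta_1\le\overline\beta_1<1$, so $\beta$ is a strategy. Also
$$\theta_t=\min\{\theta_{t-1}\underline\beta_{t-1}/\underline\beta_t,\ \tilde\theta_t\}$$
lies between $\theta_{t-1}$ and $\lambda_t$. By Proposition 2(b), $\beta$ is safe and $g_\beta=\ell$.

Fix a line $h$ of length $t\ge1$. Let $s$ attain the minimum in (5), and put $X=x_{s+1}+\dots+x_t$. Then $\theta_s=\tilde\theta_s$ and $\beta_s=\dots=\beta_t$. For $1\le i<s$ we have $\theta_i\le1+\rho(\lambda_s-1)(1+\ln m_{i-1})$. Moreover,
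$$\sum_{i=1}^{s-1}(m_i-m_{i-1})(1+\ln m_{i-1})\le\int_1^{m_{s-1}}(1+\ln\xi)\,d\xi=m_{s-1}\ln m_{s-1}.$$
Substituting in (3) gives $\ell_s\ge\rho(\lambda_s-1)m_{s-1}$. Since $\tilde\theta_s\ge\rho\lambda_s$, we obtain
$$g_\beta(h)=\ell_s+\beta_sX\ge\rho\big[(\lambda_s-1)m_{s-1}+\overline\beta_sX\big].$$

It remains to show that the bracket is at least $\gamma(h)$. Let $\beta'$ be any safe strategy, and put $q=\min\{\beta'_t,\overline\beta_t\}$. Then $q\le\overline\beta_s$, because $\overline\beta$ decreases along the lines of $C_n$. Against $\beta'$, the winning card earns at least $m_{s-1}+q(x_s+X)$ on $h$. Using (4) and $P_t=P_s+2X$,
$$g_{\beta'}(h)\le q(P_s-x_s+X)-m_{s-1}\le(\lambda_s-1)m_{s-1}+\overline\beta_sX.$$
So $\beta$ has share at least $\rho$. The upper bound on $1/\rho(C_n)$ follows from $V\le\sqrt{2n+1}$.

For the lower bound, take a safe strategy with share $\rho(C_n)$, and fix $a$ with $2\le a\le n$. The lines $h_{a,j}$ all have the same $\lambda>1$, and $m(h_{a,n})=V/\lambda$. Apply (2) to $h_{a,n}$, using $W\le V$ and dropping the nonnegative terms up to the total $a$. Since $\ell\ge\rho(C_n)\gamma$, Lemma 3 gives
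$$\lambda-1\ \ge\sum_{j=a+1}^n\frac{\ell(h_{a,j})}{2j\,m(h_{a,j})}\ \ge\ \rho(C_n)(\lambda-1)\sum_{j=a+1}^n\frac1{2j}\Big(1-\frac1{a^2}-\frac1j\Big).$$
Hence
$$\frac1{\rho(C_n)}\ge\frac12\Big(1-\frac1{a^2}\Big)\ln\frac{n+1}{a+1}-\frac1{2a}.$$
Taking $a=\lceil\sqrt{\ln n}\,\rceil$ completes the proof. ∎

## 4 Conclusion

In the zero-sum games studied here, an OPE gives the largest gain that a safe strategy can guarantee from one observed mistake. These gains cannot in general be collected together. With public actions and one informed player with $k$ equally likely types, we showed that the worst-case share is $1/k$ for one round. We also determined it within a factor of $8/3$ for any number of rounds when $B\ge k\ge2$. In the clairvoyance game $C_n$ with $k>V$ and a large stack, recomputing OPE is unsafe, proper equilibrium has share $O(n^{-1/2})$, and an explicit strategy has the asymptotically optimal share $(2+o(1))/\ln n$.

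Several questions remain. Our worst-case games use payoffs on very different scales, while the poker game loses only a logarithmic factor. It would be useful to know whether a logarithmic bound survives in poker models with raises, public cards, and private cards for both players. It would also be interesting to test whether releasing gifts gradually, as in (5), improves subgame solving against opponents who make mistakes.

## References

[1] S. Ganzfried. Observable perfect equilibrium. *GameSec*, 2023. arXiv:2210.16506.

[2] B. Chen and J. Ankenman. *The Mathematics of Poker*. ConJelCo, 2006.

[3] M. Moravčík, M. Schmid, K. Ha, M. Hladík, and S. Gaukrodger. Refining subgames in large imperfect information games. *AAAI*, 2016.

[4] N. Brown and T. Sandholm. Safe and nested subgame solving for imperfect-information games. *NeurIPS*, 2017. arXiv:1705.02955.

[5] M. Šustr, M. Schmid, M. Moravčík, N. Burch, M. Lanctot, and M. Bowling. Sound algorithms in imperfect information games. arXiv:2006.08740, 2020.

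[6] O. Kubíček, V. Lisý, and T. Sandholm. Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131, 2026.

[7] R. B. Myerson. Refinements of the Nash equilibrium concept. *International Journal of Game Theory*, 7:73–80, 1978.

[8] P. B. Miltersen and T. B. Sørensen. Fast algorithms for finding proper strategies in game trees. *SODA*, 2008.

[9] B. H. Zhang, I. Anagnostides, K. Fragkia, M.-F. Balcan, and T. Sandholm. The complexity of proper equilibrium in extensive-form and polytope games. arXiv:2602.10096, 2026.

[10] D. Koller, N. Megiddo, and B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*, 14:247–259, 1996.

[11] O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17:745–752, 1979.

[12] L. Danzer, B. Grünbaum, and V. Klee. Helly's theorem and its relatives. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 1963.

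[13] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[14] N. Burch, M. Johanson, and M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.

[15] S. Ganzfried and M. Chiswick. Most important fundamental rule of poker strategy. arXiv:1906.09895, 2019.

[16] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30:101–139, 2001.

[17] Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.
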